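# Optimal Inpainting of Smooth Low-Rank Images by Multiscale Projected Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank and smoothness are the two standard assumptions in image recovery, and projected robust PCA (PRPCA) was proposed to use them together. We determine how much the combination is worth. An $s$-smooth image of rank $r$ is observed at $m$ random pixels, with Gaussian noise of any level $\sigma\in[0,1]$ and any fixed fraction of outliers below one half. No incoherence or condition number is assumed. For each error level we find, up to logarithmic factors, the smallest area on which an estimator must exceed that level. This gives the minimax rate in every $L_q$, $0<q\le\infty$. When $\sigma=0$ and the rank is fixed, the error at a typical pixel is $m^{-s}$, the square of what smoothness alone allows, while the $L_q$ rate is $m^{-\min\{s,\,s/2+1/(2q)\}}$. No sampling pattern chosen in advance does better. A multiscale form of PRPCA attains all these bounds at once in polynomial time, within a factor polynomial in $r$ and $\log m$. We also find the optimal exponents under adaptive sampling, which can be strictly larger.

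## 1. Introduction

Recovering an image from incomplete and corrupted pixels is a basic problem in statistics, signal processing and computer vision. It can be solved only under structural assumptions, most often low rank or smoothness.

Low rank underlies matrix completion and robust PCA (Candès et al., 2011; Chen et al., 2021). Exact recovery requires incoherent singular vectors, and the optimal sample size for completion under that assumption is now known (Hariri, 2026; Yan et al., 2026). Kelner et al. (2023) removed incoherence by giving up 1% of the rows and columns. Their error is the Frobenius norm of the noise, so gross outliers are not covered. All these methods need several observations in a typical row and column.

Smoothness allows recovery from scattered pixels. For a bivariate function of smoothness $s$, the optimal error is $m^{-s/2}$ without noise and $m^{-s/(2s+2)}$ at a constant noise level. DeVore et al. (2025) determined the rates in between.

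Less is known when both assumptions hold. Feng and Wang (2020) proposed PRPCA, which writes the low-rank component as $PX_0Q^\top$ with interpolation matrices $P,Q$. It clearly outperforms robust PCA in their experiments, but their error bounds have the same order as those for robust PCA. They leave open the case of missing pixels and the effect of the missing pattern. Yang and Ma (2026) treat missing entries with known, possibly inexact, $P,Q$, under incoherence and with dependence on the condition number.

The closest minimax results are those of Koltchinskii and Rangel (2013), for squared error with bounded responses, and Chhor et al. (2024), for densities in $L_1$ with $s\le1$. The tractable estimator in the former needs a coherence assumption. Each result concerns one loss and fluctuations as large as the signal. There, a function of rank $r$ is as hard to estimate as $r$ univariate functions. We ask what happens for other losses, for small noise, and with outliers.

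### 1.1 This paper

An image is a function $f(x,y)$ on $[0,1]^{d_1}\times[0,1]^{d_2}$, where $d_1\ge d_2$ and $d=d_1+d_2$. Ordinary images have $d_1=d_2=1$, and stacked videos have $d_1=2$, $d_2=1$. We observe
$$Z_k=f(w_k)+\xi_k,\qquad w_k=(x_k,y_k),\qquad k=1,\dots,m. \tag{1}$$
The error $\xi_k$ is $N(0,\sigma^2)$ with probability $1-\rho$ and arbitrary otherwise. Two error levels govern the problem:
$$t_-=\max\Big\{\Big(\frac rm\Big)^{s/d_1},\Big(\frac{r\sigma^2}m\Big)^{\frac s{2s+d_1}}\Big\},\qquad t_+=\max\Big\{m^{-s/d},\Big(\frac{\sigma^2}m\Big)^{\frac s{2s+d}}\Big\}.$$
The first is the rate for $r$ functions of $d_1$ variables. The second is the rate under smoothness alone. When $t_-\le t_+$, we prove that the minimax $L_q$ risk is, up to logarithmic factors,
$$\psi_q=\rho\sigma+t_-+t_+\big(r\,t_+^{d_2/s}\big)^{1/q}. \tag{2}$$
The last term comes from $r$ thin strips on which low rank gives no information. It dominates the root mean square error when $\sigma=0$ and $s>d_1/2$.

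For $d_1=d_2=1$ and fixed $r$, the optimal risk is $m^{-a}$ up to logarithms, with $a$ as follows.

| Setting | $\sigma=0$, any fixed $\rho<1/2$ | $\sigma=1$, $\rho=0$ |
|---|---|---|
| Smooth only | $\frac s2$ | $\frac s{2s+2}$ |
| Smooth and low-rank, pixels chosen in advance | $\min\{s,\frac s2+\frac1{2q}\}$ | $\min\{\frac s{2s+1},\frac{s+1/q}{2s+2}\}$ |
| Smooth and low-rank, pixels chosen adaptively | $\min\{s,\frac s2+\frac1q\}$ | $\min\{\frac s{2s+1},\frac{s+2/q}{2s+2}\}$ |

Low rank alone gives nothing for random pixels, since almost surely no two share a row or column.

The main difficulty is computational. Without incoherence, the image may have large features on small rectangles, which the algorithm cannot separate from outliers. These features are far larger than $t_-$, and their effect must not spread to the rest of the image. We use a convex test that confines large errors to a small area without locating them.

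### 1.2 Notations and organization

We write $|S|$ for the measure of a set, $1_S$ for its indicator, and $\|\cdot\|_q$ for the $L_q$ (quasi-)norm. Put
$$\gamma(t)=\min\{1,t/\sigma\},\qquad K(t)=\gamma(t)^{-2},$$
with $\gamma\equiv1$ if $\sigma=0$. The function $\gamma$ is concave and nondecreasing. About $K(t)$ observations determine one number to accuracy $t$. Constants $c,C$ depend only on $s$, $d$, the bound $\rho_0$ below, and $q$ where it appears.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results and Section 5 concludes. Proofs are in the appendix.

## 2. Smooth low-rank images and smoothing spaces

### 2.1 The observation model

**Definition 1.** Let $s>0$ and $k=\lceil s\rceil-1$. The class $\mathcal F_{s,r}$ consists of the functions $f(x,y)=\sum_{l=1}^ru_l(x)v_l(y)$ whose partial derivatives of orders $0,\dots,k$ are bounded by 1, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant 1.

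Nothing is assumed about the individual factors. Throughout, $m\ge3$, $0\le\sigma\le1$ and $\rho\le\rho_0<1/2$. Given the past and $w_k=w$, the error $\xi_k$ has law $(1-\rho)N(0,\sigma^2)+\rho\nu_w$. The unknown law $\nu_w$ may depend on $w$ and $f$. The $w_k$ are independent and uniform unless stated otherwise. The parameters $s,r,\sigma,\rho$ are known.

### 2.2 Smoothing spaces

**Definition 2.** Divide the two domains into $n_1$ *row cells* and $n_2$ *column cells* of equal measure, and put $n=n_1+n_2$. Let $P(x)$ and $Q(y)$ be vectors of orthonormal functions, each function supported in one cell, with
$$|P(x)|^2\le Dn_1,\qquad |Q(y)|^2\le Dn_2.$$
The *smoothing space* $\mathcal V$ consists of the functions $G(x,y)=P(x)^\top XQ(y)$.

This is the continuous form of the PRPCA model. The rank and nuclear norm $\|G\|_*$ are those of $X$, and $\|G\|_2=\|X\|_F$. We write $[G]_k$ for the rank-$k$ truncated SVD.

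A *block* is the product of a row cell and a column cell. A *rectangle* is a product $I\times J$ of unions of cells, and $\mathcal V(R)$ is the set of $G\in\mathcal V$ vanishing outside $R$. To *delete measure $\delta$* is to remove row and column cells whose measures sum to at most $\delta$. A rectangle with its normalized measure again satisfies Definition 2 with the same $D$.

The SVD $X=U\Sigma V^\top$ gives the *balanced factorization* $G=a(x)^\top b(y)$, where $a=\Sigma^{1/2}U^\top P$ and $b=\Sigma^{1/2}V^\top Q$. Here $\int|a|^2=\int|b|^2=\|G\|_*$. Let $\alpha_i$ and $\beta_j$ be the shares of these integrals in row cell $i$ and column cell $j$. We call the probability vectors $\alpha,\beta$ the *cell weights* of $G$. By Cauchy–Schwarz,
$$\sup_{\text{block }(i,j)}|G|\le D\sqrt{n_1n_2\alpha_i\beta_j}\,\|G\|_*, \tag{3}$$
$$\|G1_{I\times J}\|_*\le\sqrt{\alpha(I)\beta(J)}\,\|G\|_*. \tag{4}$$

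For $0<t\le1$, let $\mathcal V_t$ use cubes of side $1/\lceil Ct^{-1/s}\rceil$ as cells, with the polynomials of degree less than $s$ on each cell. Then $D\le C$ and $n\le Ct^{-d_1/s}$.

**Proposition 3.** *For every $f\in\mathcal F_{s,r}$ there is $L\in\mathcal V_t$ of rank at most $r$ with $\|f-L\|_\infty\le t$.*

## 3. Computation with a multiscale algorithm

Set
$$\ell=\lceil C_2\log m\rceil,\qquad\theta=c_3r^{-3}\ell^{-4},\qquad\Lambda=C_4r^8\ell^{12},\qquad M=4C_1r.$$
The constants $C_0,C_1,C_2,c_3,C_4,C_5$ are fixed in this order in the proofs.

For a current estimate $F$, a threshold $\tau$ and the residual $W=Z-F(w)$, define
$$\varphi(z)=|z|\operatorname{sgn}(W\operatorname{sgn}z-\tau),\qquad\Phi(G)=\mathbb E\,\varphi(G(w)).$$
Let $\widehat\Phi$ be the corresponding average over a batch of data. This score rewards $G$ where a large residual has the same sign and charges it elsewhere. We have $\varphi(z)=\min\{z\operatorname{sgn}(W-\tau),\,z\operatorname{sgn}(W+\tau)\}$, so $\widehat\Phi$ is concave and positively homogeneous.

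**Algorithm 1: PRPCA on one rectangle.**

*Given:* a level $t$, and a rectangle with normalized measure, $n$ cells and $m'$ observations. Split the observations into $2\ell$ batches of size $m''$. Let $\lambda=C\sqrt{n\ell/m''}$ as in Lemma 11.

*Initialization:* $F=0$, $\tau=2$, and $R$ is the whole rectangle.

*Iteration:* while $\theta\tau\ge t$, do the following.

1. **Fit.** Put $B=C_1r\tau$. On a fresh batch, let $\widehat G$ minimize $\sum_k|Z_k-F(w_k)-G(w_k)|$ over $G\in\mathcal V(R)$. The constraints are $\|G\|_*\le\sqrt{2r}B$ and that $G^2$ has average at most $B^2$ on each block. Set $\widetilde F=F+[\widehat G]_{2r}$.

2. **Trim.** Take the balanced factorization $\widetilde F=a^\top b$ and put $\omega=t/(8M)$. For the current row set $I$, let $\Gamma_I=\omega^2\mathrm{Id}+\int_Iaa^\top$. Give each cell of $I$ the leverage $\int_{\rm cell}a^\top\Gamma_I^{-1}a$. While the $\lfloor\theta n_1\rfloor$ largest leverages sum to more than $1/2$, delete those cells and recompute. Treat the columns likewise. Set $F=[\widetilde F1_R]_r$ and halve $\tau$.

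3. **Filter.** On a fresh batch, maximize $\widehat\Phi(G)$ over $G\in\mathcal V(R)$ with $\|G\|_*\le1$. Stop if the maximum is at most $2\lambda$. Otherwise let $\alpha,\beta$ be the cell weights of the maximizer. With probability $n_1/n$ delete a row cell drawn from $\alpha$, and otherwise a column cell drawn from $\beta$. Repeat on the same batch until stopping. Make $\ell$ independent runs of this deletion process and keep the one that deletes the least measure. Replace $F$ by $F1_R$.

*Output:* $(R,F)$.

Step 1 is a constrained $\ell_1$ form of PRPCA. The idea of deleting rows and columns while tolerating an unknown exceptional set comes from Kelner et al. (2023). Step 2 adapts the determinant argument of Dunagan and Vempala (2004). Step 3 is a nonlinear version of spectral filtering for corrupted vertices (Acharya et al., 2022).

The deleted parts are recovered recursively.

**Algorithm 2: One resolution.** Split the data into $\ell$ equal parts. The first generation consists of the whole domain. For $j=1,\dots,\ell$, consider each rectangle $I_0\times J_0$ of generation $j$, and let $n'$ be its number of cells.

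- If it contains fewer than $\Lambda n'K(t)$ observations from part $j$, abandon it.
- Otherwise run Algorithm 1 on those observations, and use its estimate on the returned rectangle $I\times J$. Pass $(I_0\setminus I)\times J_0$ and $I\times(J_0\setminus J)$, if nonempty, to the next generation.

The output is zero wherever no estimate was assigned.

To start the multiscale procedure we use a tournament, in the manner of Birgé (1983). Given a finite set $\mathcal M$ of functions and a level $t$, the *selection rule* returns the $g\in\mathcal M$ minimizing $\max_{g'\in\mathcal M}\Psi(g,g')$, where
$$\Psi(g,g')=\frac1m\sum_k1\{|g-g'|>4t\}\operatorname{sgn}(g'-g)\operatorname{sgn}\Big(Z_k-\frac{g+g'}2\Big)$$
and the functions are evaluated at $w_k$.

**Algorithm 3: Multiscale PRPCA.** Put $t_0=\min\{1,\max\{C_0\rho\sigma,(C_5\ell)^{s/d}t_+\}\}$, $t_j=2^{-j}t_0$ and $A_1=Cr^4\ell^4$.

1. If $t_0=1$, set $f_0=0$. Otherwise, on each block of $\mathcal V_{t_0}$, take a uniform $t_0$-net of its polynomials bounded by 2. Define $f_0$ on that block by the selection rule at level $2t_0$.
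2. For $j=1,2,\dots$, as long as $t_j\ge\max\{t_-,C_0\rho\sigma\}$, let $g_j$ be the output of Algorithm 2 on $\mathcal V_{t_j}$ at level $t_j$. Let $f_j(w)$ be the point nearest to $g_j(w)$ within distance $A_1t_{j-1}$ of $f_{j-1}(w)$.
3. Return the last $f_j$, clipped to $[-1,1]$.

The nets have size at most $m^C$, and the rectangles in one generation are disjoint. So the algorithm uses polynomially many arithmetic operations, SVDs and semidefinite programs of polynomial size. We call this polynomial time and treat these subproblems as solved exactly.

## 4. Main theoretical results

### 4.1 Technical preparations

Define the *error profile*
$$\pi(t)=\frac{r\,t^{-d_1/s}K(t)}m.$$
Its numerator is the number of parameters needed at accuracy $t$, multiplied by the cost of each. Note that
$$\pi(t_-)=1,\qquad K(t_+)t_+^{-d/s}=m,\qquad\pi(t_+)=r\,t_+^{d_2/s},\qquad t_-\ge m^{-s}.$$
From now on assume $r\le t_+^{-d_2/s}$, which is equivalent to $t_-\le t_+$. At the largest such rank, (2) already has the order $\rho\sigma+t_+$ that smoothness alone gives.

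### 4.2 Main results

**Theorem 4 (Upper bound).** *For every $f\in\mathcal F_{s,r}$, with probability at least $1-m^{-s-1}$, the output of Algorithm 3 satisfies*
$$\|\hat f-f\|_\infty\le A(t_++\rho\sigma),\qquad\big|\{|\hat f-f|>A(t+\rho\sigma)\}\big|\le A\pi(t)\quad\text{for all }t>0, \tag{5}$$
*where $A=C(r\log m)^C$. An estimator based on exhaustive search satisfies (5) with $A=C(\log m)^C$.*

A design is *nonadaptive* if $(w_1,\dots,w_m)$ is chosen, deterministically or at random, before any value is seen.

**Theorem 5 (Lower bound).** *For every nonadaptive design, every estimator and every $t\in[t_-,t_+]$, there is $f\in\mathcal F_{s,r}$ such that, even without outliers,*
$$\mathbb P\Big(\big|\{|\hat f-f|\ge ct\}\big|\ge c\pi(t)\Big)\ge1/8.$$

In particular, take $d_1=d_2=1$, $\sigma=0$, fixed $r$, and 49% outliers. Algorithm 3 has error $m^{-s}(\log m)^{O(1)}$ on 99% of the image, and this exponent is optimal.

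**Theorem 6 (Minimax rates).** *For $0<q\le\infty$,*
$$c\psi_q\le\inf_{\hat f}\sup_{f\in\mathcal F_{s,r},\,\nu}\mathbb E\|\hat f-f\|_q\le C(\log m)^C\psi_q.$$
*The lower bound holds for every nonadaptive design. Algorithm 3 has risk at most $C(r\log m)^C\psi_q$ for every $q$.*

Thus uniformly random pixels are a nearly optimal missing pattern. One can do better if each $w_k$ may depend on earlier observations.

**Theorem 7 (Adaptive sampling).** *Let $\psi_q^{\rm ad}=\rho\sigma+t_-+t_+^{1+d/(sq)}$. Every adaptive procedure with $m$ observations has worst-case $L_q$ risk at least $c\psi_q^{\rm ad}$. A polynomial-time adaptive procedure has risk at most $C(r\log m)^C\psi_q^{\rm ad}$.*

Adaptive recovery of smooth rank-one functions from exact values, in the uniform norm, was studied by Bachmayr et al. (2014).

### 4.3 Outline of proof

Two results lead to Theorem 4. Both hold in any smoothing space, with constants depending also on $D$, under the assumptions
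$$|f|\le1,\quad L\in\mathcal V,\quad\operatorname{rank}L\le r,\quad\|f-L\|_\infty\le t,\quad\max\{C_0\rho\sigma,m^{-s}\}\le t\le1. \tag{6}$$

Call $(R,F)$ *$\tau$-certified* if $F\in\mathcal V(R)$, $\operatorname{rank}F\le r$, $\|F\|_2\le M$, and
$$\Phi(G)\le3\lambda\|G\|_*\quad\text{for all }G\in\mathcal V(R). \tag{7}$$
Condition (7) takes the place of a dual certificate. It involves neither the singular vectors of $L$ nor the positions of the outliers.

**Theorem 8 (Localization).** *Assume (6) and $rn\le m$. Let $(R,F)$ be $\tau$-certified with $\tau\ge t$, and put $\epsilon=C_1r^2\lambda^2K(t)$. Suppose $\eta_1,\eta_2>0$ and $\eta_1\eta_2\ge\epsilon$. Then $|L-F|\le C_1r\tau$ on $R$, outside row cells of measure at most $\ell\eta_1$ and column cells of measure at most $\ell\eta_2$. Moreover,*
$$\big|\{w\in R:|L-F|>C_1r\tau\}\big|\le4\ell^3\epsilon.$$

The size of the exceptional set does not depend on earlier iterations. This allows Algorithm 1 to halve its error repeatedly without the exceptional set growing.

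**Theorem 9 (One resolution).** *Under (6), with probability at least $1-Cm^2\ell^22^{-\ell}$, the output $g$ of Algorithm 2 satisfies*
$$\big|\{|g-f|>Cr^4\ell^4t\}\big|\le Cr^8\ell^{14}\,nK(t)/m.$$

Algorithm 3 combines these guarantees. The coarse estimates limit the damage wherever the fine ones fail.

## 5. Conclusions and future work

We determined the optimal distribution of pixel errors for smooth low-rank images, and from it the minimax rate in every $L_q$. Incoherence is not needed. Outliers add only the bias $\rho\sigma$ to the rate.

Theorems 5 and 6 are sharp in $m$, $r$ and $\sigma$ up to logarithms. The polynomial-time bounds lose a power of $r$, so they give the optimal exponents when $r=m^{o(1)}$. We do not know whether this loss is necessary. We have not tuned the algorithm or tested it numerically. Adaptation to unknown $s$ and $r$, and the optimal polynomial-time rates for higher-order tensors, remain open.

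## Appendix A.

We first prove Proposition 3 and two lemmas, then Theorems 8 and 9, and finally Theorems 4 to 7.

"With high probability" means with probability at least $1-C2^{-\ell}$. The proofs use at most $(m\ell)^C$ such events, where $C$ does not depend on $C_2$. For large $C_2$ they all hold with probability at least $1-m^{-s-1}$.

**Proof of Proposition 3.** The factors of $f$ can be chosen as linear combinations of its sections, so they are continuous. Let $\Pi_1,\Pi_2$ be the cellwise $L_2$ projections onto polynomials. Then $L=(\Pi_1\otimes\Pi_2)f=\sum_l(\Pi_1u_l)(\Pi_2v_l)$ has rank at most $r$. On each block, $\Pi_1\otimes\Pi_2$ has $L_\infty$ operator norm at most $D$ and reproduces the Taylor polynomial of $f$. Hence $\|f-L\|_\infty\le Ch^s$, where $h$ is the side length. ∎

**Lemma 10.** *There is $C_0\ge1$ such that the following hold for every $t>0$ with $t\ge C_0\rho\sigma$, conditionally on the location, for both $\xi$ and $-\xi$.*

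1. *$\mathbb E\operatorname{sgn}(h+\xi)\ge c\gamma(h)$ for $h\ge t$.*
2. *$\mathbb P(|h+\xi|\le t)\le2\gamma(t)$ for every $h$.*
3. *$\mathbb E\operatorname{sgn}(h+\xi)\ge c\gamma(z)-4\gamma(t)1\{z<2t\}$ whenever $z\ge0$ and $h\ge z-t$.*

**Proof.** For $\sigma=0$ take $c=1-2\rho_0$. Suppose $\sigma>0$, and let $\kappa(u)=\mathbb P(|N(0,1)|\le u)$. Choose $u_0\ge1$ with $(1-\rho_0)\kappa(u_0)\ge1/2$, and put $C_0=4u_0$.

With $u=h/\sigma$, the expectation in part 1 is at least $(1-\rho)\kappa(u)-\rho$. For $u\ge u_0$ this is at least $1/2-\rho_0$. For $C_0\rho\le u\le u_0$, concavity of $\kappa$ gives at least $u/(2u_0)-\rho\ge u/(4u_0)$.

Part 2 follows from the bound on the Gaussian density and $\rho\le\gamma(t)$.

In part 3, if $z\ge2t$ then $h\ge z/2\ge t$, and part 1 applies. Otherwise $h\ge-t$, so the expectation is at least $-2\gamma(t)$, while $\gamma(z)\le2\gamma(t)$. ∎

**Lemma 11.** *Let $\phi(z;w,Z)$ be a fixed function that is 1-Lipschitz in $z$ and vanishes at $z=0$. Fix $b>0$ and take a batch of size $m''$, where $n\ell\le m''\le m$. With high probability, for all $G\in\mathcal V$ with $\|G\|_*\le b$, the batch average of $\phi(G(w);w,Z)$ is within $\lambda b$ of its mean. Here $\lambda=C\sqrt{n\ell/m''}$.*

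**Proof.** Apply symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12). The $L_\ell$ norm of the largest deviation is at most $4b$ times the $L_\ell$ norm of
$$\Big\|\frac1{m''}\sum_k\varepsilon_kP(x_k)Q(y_k)^\top\Big\|_{\rm op},$$
where the $\varepsilon_k$ are independent signs. Each matrix in the sum has norm at most $Dn$, and so do its two second-moment matrices. Its two dimensions sum to at most $Dn\le e^\ell$.

By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), the display exceeds $C\sqrt{n(\ell+z)/m''}+Cn(\ell+z)/m''$ with probability at most $e^{-z}$. Its $L_\ell$ norm is therefore at most $C\sqrt{n\ell/m''}$. Markov's inequality for the $\ell$th moment finishes the proof. ∎

**Proof of Theorem 8.** Put $H=(L-F)1_R$, which has rank at most $2r$. Suppose $|H|\le T$ on a rectangle $S\subset R$, where $T\ge C_1r\tau$. Call a block of $S$ *heavy* if $\sup|H|>T/2$ on it. We claim that the heavy blocks can be covered by row cells of measure at most $\eta_1$ and column cells of measure at most $\eta_2$.

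Give each row cell the cost $1/(n_1\eta_1)$ and each column cell the cost $1/(n_2\eta_2)$. If the claim fails, every cover costs more than 1. By the max-flow min-cut theorem, there is then a probability distribution $\mu$ on the heavy blocks whose marginals satisfy
$$u_i:=n_1\eta_1\mu_{i\cdot}\le1,\qquad v_j:=n_2\eta_2\mu_{\cdot j}\le1.$$
Let $\chi=u_iv_j$ on block $(i,j)$. It is supported in $S$, takes values in $[0,1]$, and has integral $\eta_1\eta_2$. Both $\chi H$ and $\sqrt\chi H$ lie in $\mathcal V(R)$ and have rank at most $2r$. Define $\zeta\ge0$ by
$$\int\chi H^2=\zeta^2T^2\eta_1\eta_2.$$
Then both functions have nuclear norm at most $\sqrt{2r}\,\zeta T\sqrt{\eta_1\eta_2}$.

Apply (3) to $\sqrt\chi H$, with cell weights $\alpha,\beta$. On every block with $\mu_{ij}>0$ it gives
$$\frac12\le D\sqrt{2r}\,\zeta\sqrt{\frac{\alpha_i}{\mu_{i\cdot}}\frac{\beta_j}{\mu_{\cdot j}}}.$$
Averaging under $\mu$ and using Cauchy–Schwarz yields
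$$\zeta^2\ge1/(8D^2r). \tag{8}$$

We now bound $\zeta$ from above. Where $H\ne0$, we have $(f-F)\operatorname{sgn}H-\tau\ge|H|-2\tau$. Part 3 of Lemma 10 at level $2\tau$, together with concavity of $\gamma$, gives on $S$
$$\mathbb E[\varphi(H)\mid w]\ge c|H|\gamma(|H|)-32\tau\gamma(\tau)\ge c\gamma(T)H^2/T-32\tau\gamma(\tau).$$
Multiply by $\chi$, integrate, and apply (7) to $\chi H$:
$$\big(c\gamma(T)T\zeta^2-32\tau\gamma(\tau)\big)\eta_1\eta_2\le3\lambda\sqrt{2r}\,\zeta T\sqrt{\eta_1\eta_2}.$$
Since $\gamma(T)\ge\gamma(\tau)\ge\gamma(t)$, the assumptions on $T$ and $\eta_1\eta_2$ imply
$$\zeta^2\le\frac C{C_1r}+\frac{C\zeta}{\sqrt{C_1r}}.$$
For large $C_1$ this contradicts (8), which proves the claim.

Initially $\|H\|_\infty\le Dn\|H\|_2\le Cm$, and $\tau\ge m^{-s}$. So at most $\ell$ applications of the claim reduce the bound to $C_1r\tau$. This proves the first assertion.

For the second, we may assume $\epsilon<1$. Also $\epsilon\ge1/m$. Let $k=\lceil\log_2(1/\epsilon)\rceil\le\ell$. For $0\le j\le k$, let $I_j,J_j$ be the exceptional sets for $(\eta_1,\eta_2)=(2^j\epsilon,2^{-j})$.

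A point with $|H(x,y)|>C_1r\tau$ has $x\in I_j$ or $y\in J_j$ for every $j$. Consider the first index for which $x\in I_j$, if there is one. It follows that $x\in I_0$, or $y\in J_k$, or $(x,y)\in I_{j+1}\times J_j$ for some $j<k$. These sets have total measure at most $2\ell\epsilon+2k\ell^2\epsilon\le4\ell^3\epsilon$. ∎

The next lemma analyzes Algorithm 1.

**Lemma 12.** *Assume (6) and $m\ge m'\ge\Lambda nK(t)$. Outside an event of probability $C\ell2^{-\ell}$, Algorithm 1 deletes measure at most $1/\ell$, and its output satisfies*
$$\big|\{w\in R:|F-f|>Cr^4\ell^4t\}\big|\le\Lambda nK(t)/m'.$$

**Proof.** We have $\epsilon\le Cr^2\ell^2nK(t)/m'$. For large $C_4$, therefore,
$$2\ell\sqrt\epsilon\le\theta. \tag{9}$$
There are at most $\ell$ iterations. Restriction and truncation do not increase the $L_2$ norm, and $\|\widehat G\|_2\le B$. Hence $\|F\|_2$ and $\|\widetilde F\|_2$ never exceed the sum of all the values of $B$, which is at most $M$.

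The initial pair is 2-certified, because $|f|\le1$ and part 1 of Lemma 10 give $\Phi\le0$. We show that, with high probability, an iteration turns a $\tau$-certified pair into a $\tau/2$-certified pair and deletes measure at most $\ell^{-2}$. Lemma 11 is always applied conditionally on the earlier batches.

*Fit.* By Theorem 8 and (9), deleting measure $\theta$ from $R$ leaves a rectangle $R^*$ on which $|L-F|\le B$. The algorithm does not know $R^*$. The function $G^*=(L-F)1_{R^*}$ is feasible, and every feasible function is bounded by $DB$.

Put $\mathcal L(G)=\mathbb E(|W-G(w)|-|W|)$. By Lemma 11,
$$\mathcal L(\widehat G)-\mathcal L(G^*)\le2\sqrt{2r}\lambda B. \tag{10}$$
We bound the contributions of $R^*$ and $R\setminus R^*$ to the left side from below.

Write $\Delta=\widehat G-G^*$. On $R^*$ we have $W-G^*=e+\xi$, where $e=f-L$ and $|e|\le t$. By part 3 of Lemma 10, conditionally on $w$,
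$$\begin{aligned}
\mathbb E\big(|e+\xi-\Delta|-|e+\xi|\big)&=\int_0^{|\Delta|}\mathbb E\operatorname{sgn}\big(z-(e+\xi)\operatorname{sgn}\Delta\big)\,dz\\
&\ge c\gamma(B)\Delta^2/B-8t\gamma(t).
\end{aligned}$$
The last step uses $|\Delta|\le(D+1)B$ and concavity of $\gamma$.

The set $R\setminus R^*$ has measure at most $\theta$ and is a disjoint union of two rectangles. So $G'=\widehat G1_{R\setminus R^*}$ has nuclear norm at most $2\sqrt{2r}B$. For every real $z$,
$$|W|-|W-z|\le z\operatorname{sgn}W\le\varphi(z)+2|z|1\{|W|\le\tau\}.$$
By (7) and part 2 of Lemma 10,
$$\mathcal L(G')\ge-6\sqrt{2r}\lambda B-4DB\theta\gamma(\tau).$$
Insert both bounds in (10), and use $\|G'\|_2^2\le D^2B^2\theta$. This gives
$$\|\Delta\|_2^2\le CB^2\Big(\frac tB+\frac{\sqrt r\lambda}{\gamma(t)}+\theta\Big)\le C\theta B^2,$$
by (9) and $t\le\theta\tau$. Since $G^*$ has rank at most $2r$, we have $\|[\widehat G]_{2r}-G^*\|_2\le2\|\Delta\|_2$. Therefore
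$$\|(\widetilde F-L)1_{R^*}\|_2\le C\sqrt\theta B. \tag{11}$$

*Trim.* The matrix $\Gamma_I$ has dimension at most $3r$ and eigenvalues in $[\omega^2,M+\omega^2]$. For $0\preceq E\preceq\mathrm{Id}$ we have $\det(\mathrm{Id}-E)\le e^{-\operatorname{tr}E}$. So each deletion multiplies $\det\Gamma_I$ by at most $e^{-1/2}$. There are at most $6r\log(1+M/\omega^2)\le6r\ell$ deletions on each side, and the step deletes measure at most $12r\ell\theta$.

Let $R'=I'\times J'$ be the result, and write $R'\cap R^*=I''\times J''$. Since $|I'\setminus I''|\le\theta$, the stopping rule gives $\Gamma_{I'}\preceq2\Gamma_{I''}$. The same holds for the column matrices $\Gamma'_J$.

Write $\mathrm{sv}_i$ for the $i$th singular value. The quantity $\mathrm{sv}_i(\Gamma_I^{1/2}(\Gamma'_J)^{1/2})$ is monotone in each of the two Gram matrices. With $\omega=0$ it equals $\mathrm{sv}_i(\widetilde F1_{I\times J})$, and the ridge terms change it by at most $2\omega\sqrt{2M}$. Hence
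$$\mathrm{sv}_i(\widetilde F1_{R'})\le2\,\mathrm{sv}_i(\widetilde F1_{R'\cap R^*})+4\omega\sqrt{2M}.$$
Take the Euclidean norm over $r<i\le3r$ and use $\operatorname{rank}L\le r$. The new estimate $F_{\rm new}=[\widetilde F1_{R'}]_r$ satisfies
$$\|\widetilde F1_{R'}-F_{\rm new}\|_2\le2\|(\widetilde F-L)1_{R^*}\|_2+t.$$
Together with (11), this gives
$$\|(F_{\rm new}-L)1_{R'\cap R^*}\|_*\le\frac{\theta_1\tau}{8D},\qquad\theta_1=Cr^{3/2}\sqrt\theta.$$

Take the cell weights of this difference. In the analysis only, remove the cells with $n_1\alpha_i>1/\theta_1$ or $n_2\beta_j>1/\theta_1$. By (3), we obtain a rectangle $R^\circ$ on which
$$|F_{\rm new}-f|\le\tau/8+t\le\tau/4.$$
It arises from $R'$ by deleting measure $\delta=\theta+2\theta_1$.

*Filter.* Now $\Phi$ refers to $F_{\rm new}$ and the threshold $\tau/2$. By Lemma 11 and homogeneity, $|\widehat\Phi(G)-\Phi(G)|\le\lambda\|G\|_*$ for all $G$. So every run ends with a $\tau/2$-certified pair. Part 1 of Lemma 10 gives $\Phi\le0$ on $\mathcal V(R^\circ)$.

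Call a cell of $R'$ *bad* if it is not a cell of $R^\circ$. Suppose the current maximum is $V>2\lambda$, attained at $G$. Split $G$ into its parts on $R^\circ$, on the bad rows, and on the remaining part of the bad columns. The score is additive over these parts, so (4) gives
$$V\le\lambda+V\sqrt{\alpha(\mathrm{bad})}+V\sqrt{\beta(\mathrm{bad})}.$$
Thus $\alpha(\mathrm{bad})+\beta(\mathrm{bad})\ge1/8$.

In conditional expectation, each deletion removes total measure $2/n$ and bad measure at least $1/(8n)$. A run therefore deletes expected measure at most $16\delta$. By Markov's inequality, the best of $\ell$ runs deletes at most $32\delta$ with probability at least $1-2^{-\ell}$.

For small $c_3$ we have $12r\ell\theta+32\delta\le\ell^{-2}$, which completes the induction. At termination $t\le\tau<t/\theta$. Apply the second assertion of Theorem 8, noting that $C_1r\tau+t\le Cr^4\ell^4t$ and $4\ell^3\epsilon\le\Lambda nK(t)/m'$. ∎

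**Proof of Theorem 9.** The assertion is trivial unless $m\ge\Lambda n$. Put $m_1=\lfloor m/\ell\rfloor$. Condition on the earlier generations and consider a rectangle $R_0$ with $n'$ cells. Given their number $m'$, the observations in $R_0$ are independent draws from the normalized model. So Lemma 12 applies whenever $R_0$ is processed.

We claim that $R_0$ contributes at most $2\Lambda n'K(t)/m_1$ to the exceptional area. This is clear if $|R_0|$ is at most that quantity. Otherwise the Chernoff bound gives $m'\ge m_1|R_0|/2\ge\Lambda n'K(t)$ with high probability. Then $R_0$ is processed, and Lemma 12 gives the claim.

The two children of a processed rectangle have together at most $(1+1/\ell)n'$ cells and at most a fraction $1/\ell$ of its area. After $\ell$ generations the area passed on is less than that of one block, so nothing is passed on. The sum of $n'$ over all rectangles is at most $e\ell n$. The total exceptional area is therefore at most $C\Lambda\ell^2nK(t)/m$. Finally, there are at most $\ell m^2$ rectangles, which gives the probability bound. ∎

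**Lemma 13.** *Let $t>0$ with $t\ge C_0\rho\sigma$. Let $\mathcal M$ be a finite set of functions supported in a set $\Omega$, containing some $g^*$ with $|g^*-f|\le t$ on $\Omega$. With high probability, the selection rule at level $t$ returns $\hat g$ with*
$$\big|\{|\hat g-g^*|>4t\}\big|\le CK(t)(\log\#\mathcal M+\ell)/m.$$

**Proof.** Let $a_g=|\{|g-g^*|>4t\}|$ and $z=(\log\#\mathcal M+\ell)/m$. On the set defining $a_g$, the value of $f$ lies more than $t$ beyond the midpoint $(g+g^*)/2$, on the side of $g^*$. By Lemma 10, $\mathbb E\Psi(g,g^*)\ge c\gamma(t)a_g$. Each summand has variance at most $a_g$. Bernstein's inequality and a union bound give, for all $g$,
$$\Psi(g,g^*)\ge c\gamma(t)a_g-C\sqrt{a_gz}-Cz\ge c\gamma(t)a_g/2-Cz/\gamma(t).$$
By antisymmetry, $\max_g\Psi(g^*,g)\le Cz/\gamma(t)$. The choice of $\hat g$ then gives $\Psi(\hat g,g^*)\le Cz/\gamma(t)$, and so $a_{\hat g}\le CzK(t)$. ∎

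**Proof of Theorem 4.** We first show that $\|f_0-f\|_\infty\le Ct_0$. This is trivial if $t_0=1$. Otherwise, by Proposition 3, the net on each block contains a polynomial $g^*$ within $2t_0$ of $f$. By Lemma 13, $|f_0-g^*|\le8t_0$ outside a set of measure
$$CK(t_0)\ell/m\le(C/C_5)\,t_0^{d/s}.$$
For large $C_5$ this is at most half of the block. The supremum of a polynomial of bounded degree on a cube is at most $C$ times its supremum on any subset of half the measure (Brudnyi and Ganzburg, 1973). The bound on $f_0$ follows.

Let $E_j=\{|g_j-f|>A_1t_j\}$. By Proposition 3 and Theorem 9,
$$|E_j|\le A_2\pi(t_j),\qquad A_2=Cr^7\ell^{14}.$$
Outside $E_1\cup\dots\cup E_j$ we have $|f_j-f|\le A_1t_j$. This follows by induction, since the interval used to define $f_j(w)$ then contains $f(w)$. All later updates move the estimate by at most $2A_1t_j$ in total. Hence
$$|\hat f-f|\le3A_1t_j\quad\text{outside }E_1\cup\dots\cup E_j. \tag{12}$$
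Since $\pi(2t)\le2^{-d_1/s}\pi(t)$, this union has measure at most $CA_2\pi(t_j)$.

Taking $j=0$ gives the uniform bound in (5). The area bound is trivial for $t<t_-$. For $t\ge t_-$, use the largest $j$ with $t_j\ge\max\{t,C_0\rho\sigma\}$, or $j=0$ if there is none.

For the exhaustive estimator, obtain $g_j$ instead from the selection rule at level $2t_j$. The candidates are the elements of $\mathcal V_{t_j}$ with $X=UV^\top$, where $U,V$ have $r$ columns and entries on a grid of mesh $m^{-C}$ in $[-2,2]$. Rounding the balanced factors of $L$ gives a candidate within $2t_j$ of $f$. Also $\log\#\mathcal M\le Crn\ell$. By Lemma 13, the argument above applies with $A_1=C$ and $A_2=C\ell$. ∎

**Proof of Theorem 5.** Take Gaussian noise and write $K=K(t)$. Suppose two images differ by at most $t$ on a set $S$ and agree elsewhere. Let $N_S$ count the observations in $S$. For any design, adaptive or not, the total variation distance between the two laws of the data satisfies
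$$\mathrm{TV}\le\sqrt{\mathbb EN_S/K}, \tag{13}$$
with the expectation under either image. If $K=1$, couple the two experiments until $S$ is first sampled. If $K=\sigma^2/t^2$, the Kullback–Leibler divergence is at most $\mathbb EN_S/(2K)$, and Pinsker's inequality applies.

Use cells of side $1/\lceil4t^{-1/s}\rceil$. Since $t\le t_+$, we have $n_1n_2\ge4m/K$ and $n_2\ge r$. So
$$k=\min\big\{\lfloor n_1n_2K/(4m)\rfloor,\lfloor n_2/r\rfloor\big\}\ge1.$$
Take the $rk$ column cells with the smallest expected numbers of observations, and divide them into groups $J_1,\dots,J_r$ of size $k$. Let $S_{il}$ be the product of row cell $i$ with $J_l$. The average of $\mathbb EN_{S_{il}}$ over these $n_1r$ regions is at most $mk/(n_1n_2)\le K/4$. Their total measure is $rk/n_2\ge\pi(t)/2$.

Let $\phi_i(x)$ and $\tilde\phi_j(y)$ be rescaled copies of fixed smooth bumps with values in $[0,1]$. Each is supported inside its cell and equals 1 on the concentric cube of half the side. For $z\in\{\pm1\}^{n_1\times r}$ put
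$$f_z(x,y)=ct\sum_{l=1}^r\Big(\sum_iz_{il}\phi_i(x)\Big)\Big(\sum_{j\in J_l}\tilde\phi_j(y)\Big).$$
The products of bumps have disjoint supports, so $f_z\in\mathcal F_{s,r}$ for a small $c\le1/2$. Call the set where some product equals 1 on its central cube the *core*. It has measure at least $c\pi(t)$.

We use Assouad's argument with $z$ uniform. By (13) and Jensen's inequality, the total variation distance caused by flipping one sign averages at most $1/2$. At a core point of $S_{il}$, any estimate errs by at least $ct$ under one of the two signs. So the fraction of the core on which $|\hat f-f_z|\ge ct$ has mean at least $1/4$. For some $z$, this fraction is at least $1/8$ with probability at least $1/8$. ∎

**Proof of Theorem 6.** Theorem 5 at $t_-$ and at $t_+$ gives the last two terms of (2).

For the first term we follow Chen et al. (2018) and compare the constant images $0$ and $\rho\sigma$. Their Gaussian response laws $\mathbb P_0,\mathbb P_1$ are within total variation distance $\rho$. So the measure $(1-\rho)\max(\mathbb P_0,\mathbb P_1)$ has mass at most 1. Any probability measure dominating it is a $\rho$-contamination of both laws. The two images are then indistinguishable under every design.

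For the upper bounds, the event that (5) fails contributes at most $2m^{-s-1}\le2t_-$. The case $q=\infty$ is immediate. For $q<\infty$, put $e=(|\hat f-f|/A-\rho\sigma)_+$. By (5),
$$\|e\|_q^q\le t_-^q+qA\int_{t_-}^{t_+}t^q\pi(t)\,\frac{dt}t.$$
The logarithm of $t^q\pi(t)$ is convex in $\log t$, so its maximum is at an endpoint. The integral is thus at most $C\log m\cdot\max\{t_-^q,\,t_+^q\pi(t_+)\}$. ∎

**Proof of Theorem 7.** *Lower bound.* The argument for $\rho\sigma$ is unchanged.

For $t_-$, repeat the proof of Theorem 5 at $t=t_-$ with any $rk$ column cells. Under every adaptive design, the average count per region is at most $m/(n_1r)\le K/4$, and (13) still applies.

For the last term take $t=t_+$. There are at least $4m/K$ blocks, so under $f=0$ some block has expected count at most $K/4$. By (13), the laws under $0$ and under a single bump of height $ct_+$ in that block are within total variation distance $1/2$. These two images are at $L_q$ distance at least $ct_+^{1+d/(sq)}$.

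*Upper bound.* Spend half of the observations, uniformly at random, on $f_0$. Run Algorithm 3 using only the levels with $\pi(t_j)\le1/(C'\ell^4)$, where $C'$ is large. Replace Algorithm 2 by the following cross approximation (Bebendorf, 2000) with random probes.

At level $t$, place a rescaled copy of a fixed set of polynomial interpolation nodes inside each cell of $\mathcal V_t$. The values of $f$ at pairs of nodes form a matrix $\Theta$ of rank at most $r$. Read an entry, when first needed, as the median of $CK(t)\ell$ observations at that point. By Lemma 10 and Hoeffding's inequality, we may assume that we are reading a matrix $\widetilde\Theta$ within $t$ of $\Theta$ entrywise.

Put $k=r\ell$, $T=3\sqrt k\,t$ and $\epsilon'=C'\ell^4rK(t)/m\le1$. Maintain pivot sets $I,J$, initially empty, and the estimate
$$\widehat\Theta=\widetilde\Theta_{\cdot J}\widetilde\Theta_{IJ}^{-1}\widetilde\Theta_{I\cdot}.$$
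Probe $\lceil\ell/\epsilon'\rceil$ uniformly random entries. If one has $|\widetilde\Theta-\widehat\Theta|>T$, add its row and column to the pivots and repeat. Otherwise stop.

By the Schur complement formula, each new pivot multiplies $|\det\widetilde\Theta_{IJ}|$ by more than $T$. Suppose $k$ pivots were added. The singular values of $\widetilde\Theta_{IJ}$ are at most $2k$, and the squares of the last $k-r$ sum to at most $k^2t^2$. Therefore
$$T^k\le(2k)^r(\sqrt{2k}\,t)^{k-r}\le(2k)^r(T/2)^{k-r}.$$
This gives $2^{\ell-1}\le\sqrt{r\ell}/t$, which is false for large $C_2$. So fewer than $k$ pivots are added.

The level costs at most $CK(t)r\ell^2(n+\ell/\epsilon')\le m/(2\ell)$ observations, and there are at most $\ell$ levels. Except with probability $ke^{-\ell}$, the final residual exceeds $T$ on at most a fraction $\epsilon'$ of the entries.

Interpolate $\widehat\Theta$ block by block. Each block uses only its own bounded number of entries, so the result is within $CT$ of $f$ outside measure $C\epsilon'$. Now (12), with $A_1=C\sqrt{r\ell}$, gives the uniform bound in (5) and
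$$\big|\{|\hat f-f|>A(t+\rho\sigma)\}\big|\le AK(t)/m\quad\text{for }t\ge t_-,$$
where $A=C(r\log m)^C$. Integrate as in the proof of Theorem 6, using $K(t_-)\le m$ and $K(t_+)/m=t_+^{d/s}$. ∎
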